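# Sharp Epistemic Error Bounds for Multitask Learners Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner's *epistemic error* is the total variation distance from its predictive distribution to the task on which it is tested. Sloman, Caprio and Kaski (2025) state that this error exceeds the combined effect of model restrictions, data scarcity and distribution shift by $\alpha$ with probability at most $\mathcal V/\alpha^2$, where $\mathcal V$ is the variability of the target tasks. We show that this fails already with three outcomes, and we determine what replaces it. For tasks spanning $r$ dimensions, the optimal bound is $r\mathcal V/\alpha^2$. A convex family of tasks admits a bound in terms of $\mathcal V$ if and only if it is totally bounded. Our general result is a bound for arbitrary families, in terms of a *resolution number*. It yields the optimal order $\mathcal V/\alpha^{2+d/2}$, with no logarithmic loss, for a class of tasks on $\mathbb R^d$ containing all log-concave and Cauchy distributions. It also yields the optimal order for Hölder-smooth tasks.

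## 1 INTRODUCTION

A learner that outputs a predictive distribution can be judged by how far that distribution is from the process generating the test data. Sloman et al. (2025) call this distance the epistemic error $\mathbf e$, and study it when the test task is random. They attribute it to model restrictions ($\mathcal B$), data scarcity ($\mathcal C$), distribution shift ($\mathcal D$) and task variability ($\mathcal V$). Their bound, like ours, has the structure

$$\Pr(\mathbf e\ge \alpha+\mathcal B+\mathcal C+\mathcal D)\le\delta. \tag{1}$$

Their main theorem asserts (1) with $\delta=\mathcal V/\alpha^2$. That assertion is false (Proposition 1), so improving it means finding the smallest valid $\delta$.

Our main contribution is a general bound (Theorem 3) that applies to infinite-dimensional families of tasks. Our second contribution is its sharp evaluation under shape constraints (Theorem 4), in every dimension and with no assumption on location, scale, support or smoothness. We also settle the finite-dimensional case (Theorem 1) and characterize the convex families that admit any bound (Theorem 2). For small $\alpha$, the optimal values of $\delta$, capped at one, are as follows.

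| Target tasks | Optimal $\delta$ |
|---|---|
| Affine dimension $r$, such as $r+1$ outcomes | exactly $r\mathcal V/\alpha^2$ |
| Log-concave, or $-\frac1{d+1}$-concave, on $\mathbb R^d$ | of order $\mathcal V/\alpha^{2+d/2}$ |
| A Hölder ball of order $s$ on $[0,1]^d$ | of order $\mathcal V/\alpha^{2+d/s}$ |
| A convex family that is not totally bounded | does not tend to $0$ with $\mathcal V$ |

*Example.* Suppose a model predicts $d$ laboratory measurements at a new hospital, and every fixed event has nearly the same probability across hospitals. Each hospital may still deviate on an event of its own, so the epistemic error can be large. If the measurements at each hospital are log-concave, the expected error beyond $\mathcal B+\mathcal C+\mathcal D$ is $O(\mathcal V^{2/(d+4)})$, and this exponent is optimal.

**Structure of the paper.** Section 2 fixes the setting, and Section 3 revisits the earlier bound. Section 4 develops the general result, which Section 5 specializes. Section 6 discusses limitations.

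**Earlier work.** The framework and the decomposition into $\mathcal B,\mathcal C,\mathcal D$ are due to Sloman et al. (2025). Appendix A discusses three further lines of work. **Summing norms** compare the size of a random vector with the sizes of its marginals. **Statistical query theory** studies distributions that no fixed test separates well. **Shape-constrained inference** supplies approximation results for log-concave densities.

## 2 PROBLEM FORMULATION

Let $\lambda$ be a $\sigma$-finite measure on a sample space $X$, with $L^1(\lambda)$ separable. A **task** $Q$ is a probability distribution with a density $q$ with respect to $\lambda$. Tasks carry the total variation (TV) metric

$$\mathrm{d_{TV}}(Q,Q')=\sup_A|Q(A)-Q'(A)|=\int(q-q')_+\,d\lambda .$$

A **task distribution** $\mathcal Q$ is a Borel probability measure on tasks.

**Definition 1** (Barycenter, variability, dispersion). For independent $Q,Q'\sim\mathcal Q$, set

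$$\overline{\mathcal Q}(A)=\mathbb E\,Q(A),\qquad \mathcal V[\mathcal Q]=\sup_A\operatorname{Var}Q(A),\qquad \operatorname{disp}(\mathcal Q)=\mathbb E\,\mathrm{d_{TV}}(Q,Q').$$

**Multitask learning.** The learner trains on tasks from a source task distribution $\mathcal Q^S$ and selects a predictor $\widehat P$ from a model class. Let $P_\star$ be a member of that class closest to $\overline{\mathcal Q^S}$. The target task $Q^t$ is drawn from $\mathcal Q^T$, independently of the training data. All probabilities refer to this draw, with $\widehat P$ held fixed. We write $\mathcal V=\mathcal V[\mathcal Q^T]$.

## 3 EPISTEMIC ERROR BOUND

**Definition 2** (Epistemic error and its sources; Sloman et al., 2025). The epistemic error is $\mathbf e=\mathrm{d_{TV}}(\widehat P,Q^t)$. The approximation bias, lack of convergence and extent of distribution shift are

$$\mathcal B=\mathrm{d_{TV}}(P_\star,\overline{\mathcal Q^S}),\qquad \mathcal C=\mathrm{d_{TV}}(\widehat P,P_\star),\qquad \mathcal D=\mathrm{d_{TV}}(\overline{\mathcal Q^S},\overline{\mathcal Q^T}).$$

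The triangle inequality gives

$$\mathbf e\le \mathrm{d_{TV}}(Q^t,\overline{\mathcal Q^T})+\mathcal B+\mathcal C+\mathcal D. \tag{2}$$

To control the first term, Sloman et al. apply Chebyshev's inequality at an event attaining the TV distance. This event depends on $Q^t$, whereas the inequality requires a fixed event.

**Proposition 1** (The bound $\mathcal V/\alpha^2$ fails). *Let $X=\{1,2,3\}$, let $\mathcal Q^S=\mathcal Q^T$ be uniform over the three point masses, and let $\widehat P$ be uniform on $X$. At $\alpha=2/3$, the left side of (1) equals $1$, while $\mathcal V/\alpha^2=1/2$.*

Indeed, $\mathcal B=\mathcal C=\mathcal D=0$, the error is always $2/3$, and every nontrivial event has variance $2/9$. The example meets the hypotheses of their Theorem 1. Their closedness assumption holds on finite spaces, and their positive-variance condition can only concern events other than $\varnothing$ and $X$. We need neither hypothesis below.

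**Remark 1.** All our upper bounds hold, with the same proofs, when $\mathcal B+\mathcal C+\mathcal D$ is replaced by the smaller quantity $\mathrm{d_{TV}}(\widehat P,\overline{\mathcal Q^T})$. They therefore also hold with the learner-dependent margin in Theorem 2 of Sloman et al.

## 4 GENERAL RESULT

**Outline of results.** We proceed through increasingly general families of tasks: finite-dimensional, convex, and then arbitrary. In each upper bound, the predictor, model class and source task distribution are unrestricted. Proofs are in Appendix B.

### 4.1 Finite-Dimensional Families

**Theorem 1** (Epistemic error depends on task dimension). *Given target tasks lying almost surely in an affine space of dimension $r\ge1$, and any $\alpha>0$,*

$$\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le\frac{r\,\mathcal V}{\alpha^2}.$$

*Conversely, prescribe $r\ge1$, $v>0$, $\alpha>0$ and $\mathcal B,\mathcal C,\mathcal D\ge0$ with $2\alpha+\mathcal B+\mathcal C+\mathcal D\le1$. There is a setting with these parameters and $\mathcal V\le v$ in which the probability equals $\min\{1,rv/\alpha^2\}$.*

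The earlier inequality is thus valid for $r=1$, which includes binary outcomes. No absolute constant repairs it for all $r$.

### 4.2 Convex Families

**Theorem 2** (When variability controls epistemic error). *Given a convex Borel family of tasks $\mathcal T$, the following hold.*

1. *If $\mathcal T$ is totally bounded in TV distance, then for each $\alpha>0$ there is a finite $K$ such that (1) holds with $\delta=K\mathcal V$ for every $\mathcal Q^T$ on $\mathcal T$.*
2. *Otherwise there is an $\alpha>0$ for which task distributions on $\mathcal T$ of arbitrarily small variability have $\Pr(\mathbf e\ge\alpha)\ge1/2$, even with $\mathcal B=\mathcal C=\mathcal D=0$.*

The decreasing densities on $(0,\infty)$ fall under the second case, so unimodality does not suffice for a bound.

### 4.3 Arbitrary Families

The proof of Theorem 2 gives a constant quadratic in a covering number, which is typically exponential in the dimension. To obtain sharp bounds, we instead count the shapes needed to fill the region where one density exceeds another.

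**Definition 3** (Resolved distance). A *dictionary* of size $N$ is a list $G=(g_1,\dots,g_N)$ of probability densities. The distance it resolves is

$$\mathrm d_G(Q,Q')=\max\Big\{\sum_i\xi_i:\ \xi_i\ge0,\ \ \sum_i\xi_ig_i\le(q-q')_+\ \text{ a.e.}\Big\}.$$

Always $\mathrm d_G\le\mathrm{d_{TV}}$. The supports of the $g_i$ may overlap arbitrarily, and the next lemma shows that overlap costs nothing.

**Lemma 1** (Variability controls resolved distance). *Given a finitely supported task distribution $\mathcal R$, independent $Q,Q'\sim\mathcal R$, and a dictionary $G$ of size $N$,*

$$\mathbb E\,\mathrm d_G(Q,Q')\le\sqrt{\pi N\,\mathcal V[\mathcal R]}.$$

**Definition 4** (Resolution number). For a family $\mathcal T$, let $N_{\mathcal T}(\epsilon)$ be the least $N\ge1$, possibly infinite, with the following property. Every finitely supported $\mathcal R$ on $\mathcal T$ with $\operatorname{disp}(\mathcal R)\ge\epsilon$ has a dictionary $G$ of size at most $N$ with $\mathbb E\,\mathrm d_G(Q,Q')\ge\epsilon/2$.

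The dictionary may depend on $\mathcal R$, and the learner need not know it.

**Theorem 3** (Epistemic error depends on variability and resolution). *Given any target task distribution, any Borel family $\mathcal T$ with $\gamma=\Pr(Q^t\notin\mathcal T)$, and any $\alpha>0$,*

$$\Pr(\mathbf e\ge\alpha+\gamma+\mathcal B+\mathcal C+\mathcal D)\le\gamma+16\pi\,N_{\mathcal T}(\alpha/2)\,\frac{\mathcal V}{\alpha^2}.$$

On $k$ outcomes, the point masses resolve the whole TV distance, so $N_{\mathcal T}\le k$. By Theorem 1, the linear dependence on the resolution number cannot be improved.

## 5 SPECIAL CASES

**Shape-constrained tasks.** Let $\mathcal F_d$ consist of the densities $q$ on $\mathbb R^d$ for which $q^{-1/(d+1)}$ is convex, with values in $(0,\infty]$. These are the $-\frac1{d+1}$-concave densities in the hierarchy of Borell (1975). They include all log-concave densities and all Student densities with at least one degree of freedom. The class is neither convex nor totally bounded, and its members can be discontinuous or have no mean.

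**Theorem 4** (Shape-constrained tasks). *Given target tasks lying almost surely in $\mathcal F_d$, and any $\alpha>0$,*

$$\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le C_d\,\frac{\mathcal V}{\alpha^{2+d/2}},$$

*where $C_d$ depends only on $d$.*

Integrating over $\alpha$ gives $\mathbb E\,\mathbf e\le\mathcal B+\mathcal C+\mathcal D+C_d'\mathcal V^{2/(d+4)}$.

**Smooth tasks.** For $s>0$ and $L>1$, let $\mathcal H_{d,s,L}$ consist of the densities on $[0,1]^d$ whose Hölder norm of order $s$ is at most $L$.

**Corollary 1** (Smooth tasks). *Given target tasks lying almost surely in $\mathcal H_{d,s,L}$, and any $\alpha>0$, inequality (1) holds with $\delta=C_{d,s,L}\mathcal V/\alpha^{2+d/s}$.*

**Proposition 2** (Both rates are optimal). *Let $\mathcal T$ be $\mathcal H_{d,s,L}$, or let it be the log-concave densities on $\mathbb R^d$ and put $s=2$. There are $c,\alpha_0>0$ such that, for all $\alpha\in(0,\alpha_0]$ and $v>0$, some setting with tasks in $\mathcal T$ has $\mathcal V\le v$, $\mathcal B=\mathcal C=\mathcal D=0$, and*

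$$\Pr(\mathbf e\ge\alpha)\ge\min\{1,\ c\,v/\alpha^{2+d/s}\}.$$

## 6 DISCUSSION

The decomposition proposed by Sloman et al. survives, but the cost of task variability depends on the family of target tasks. We determined this cost exactly in finite dimension, and up to constants for shape-constrained and smooth tasks.

**Limitations.** We have not optimized the dependence of $C_d$ on $d$. The resolution number gives the right order in the cases just named, with finite sample spaces as the finite-dimensional example, but we do not claim this for every family. We also assume that all tasks have densities with respect to a common measure.

# Appendix

Appendix A places the results in context and credits the tools we borrow. Appendix B contains the proofs.

## A ADDITIONAL RELATED WORKS

**Summing norms.** The upper bound in Theorem 1 restates the classical fact that the identity on an $r$-dimensional normed space has 2-summing norm $\sqrt r$ (Garling and Gordon, 1971). What we add there is equality for probability measures with prescribed $\mathcal B,\mathcal C,\mathcal D$. Lemma 2 below is the little Grothendieck inequality (see Pisier, 2012). Theorem 2 combines the sets of Yatracos (1985), the dichotomy of Rosenthal (1974), and an argument related to the weak Banach–Saks theorem of Szlenk (1965). The square-root weights used for Lemma 1 are analogous to the "pretty good measurement" of quantum information theory.

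**Statistical query theory.** Variability is closely related to the discrimination norms that govern statistical query complexity. Conditioning on a subfamily, as we do for Theorem 3, is also standard there (Feldman, 2017).

**Shape-constrained inference.** Meckes and Meckes (2014) bound the TV distance between isotropic log-concave measures by a weak distance. They smooth at scale $\epsilon$, which corresponds to $\epsilon^{-d}$ cells where we use $\epsilon^{-d/2}$. The exponent $d/2$ is familiar from entropy and estimation bounds (Dudley, 1974; Kim and Samworth, 2016; Kur et al., 2019) and from univariate testing (Diakonikolas et al., 2015). Combining an entropy bound with Chebyshev's inequality and a union bound would give a factor exponential in $\alpha^{-d/2}$.

Our Lemma 4 is related to economic cap coverings (Bárány and Larman, 1988; Arya et al., 2017). It requires one family of cells to resolve every other convex body, with small relative error. We build it by adaptive dyadic subdivision, in the manner of Birman and Solomyak (1967). The normalization in Lemma 5 is that of Tyler (1987) and Forster (2002). The perspective transform and the random-bump lower bound are standard devices.

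## B PROOFS

### B.1 General Result

#### B.1.1 Bounded Tests

**Lemma 2.** *Given $Q\sim\mathcal Q$, every measurable $f:X\to[0,1]$ satisfies $\operatorname{Var}\int f\,dQ\le\mathcal V[\mathcal Q]$. Every measurable $w:X\to\mathbb R^N$ with Euclidean norm $|w|\le1$ satisfies*

$$\mathbb E\Big|\int w\,d(Q-\overline{\mathcal Q})\Big|^2\le2\pi\,\mathcal V[\mathcal Q].$$

*Proof.* The first claim follows from $f=\int_0^1\mathbf 1\{f>t\}\,dt$ and Minkowski's inequality. For functions with values in $[-1,1]$, the variance is therefore at most $4\mathcal V[\mathcal Q]$.

Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and put $f_g=|w|\operatorname{sign}\langle g,w\rangle$. Then $\mathbb E_g[gf_g]=\sqrt{2/\pi}\,w$. For $Z=Q-\overline{\mathcal Q}$, Bessel's inequality gives

$$\frac2\pi\Big|\int w\,dZ\Big|^2\le\mathbb E_g\Big(\int f_g\,dZ\Big)^2 .$$

Take the expectation over $Q$ and use $|f_g|\le1$. ∎

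#### B.1.2 Finite-Dimensional Families

*Proof of Theorem 1.* Orthonormalize the coordinates of $Z=Q^t-\overline{\mathcal Q^T}$ as random variables. This writes $Z=\sum_{i\le r'}\xi_iz_i$ with $r'\le r$, fixed signed measures $z_i$, and $\mathbb E\,\xi_i\xi_j=\mathbf 1\{i=j\}$. For each event $A$, we have $\sum_i z_i(A)^2=\mathbb E Z(A)^2\le\mathcal V$. Cauchy–Schwarz gives $\sup_A Z(A)^2\le\mathcal V\sum_i\xi_i^2$, whose expectation is at most $r\mathcal V$. Markov's inequality and (2) prove the upper bound.

For the converse, put $k=r+1$, $a=\lfloor k/2\rfloor$, $b=\mathcal B+\mathcal C+\mathcal D$ and $\delta=\min\{1,rv/\alpha^2\}$. For $0\le t\le b$, let $P_t$ assign mass $(1-b)/k$ to each point of $[k]$, and masses $b-t$ and $t$ to two further points. For a uniformly random $a$-element set $S\subset[k]$, put

$$Z_S=\alpha\big(\mathrm{Unif}(S)-\mathrm{Unif}([k]\setminus S)\big).$$

Let $Q^t=P_0+Z_S$ with probability $\delta$, and $Q^t=P_0$ otherwise. This is a probability measure because $\alpha/(k-a)\le2\alpha/k\le(1-b)/k$. The barycenter is $P_0$.

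The vector $Z_S\in\mathbb R^k$ has squared Euclidean norm $\alpha^2k/(a(k-a))$. By permutation symmetry, its covariance is this number times $r^{-1}(I-\mathbf 1\mathbf 1^\top/k)$. An event containing $j$ points of $[k]$ thus has variance

$$\frac{\delta\alpha^2}{r}\cdot\frac{j(k-j)}{a(k-a)}\le\frac{\delta\alpha^2}{r}\le v .$$

Take the source task $P_{\mathcal D}$, the model class $\{P_{\mathcal D+\mathcal B},P_b\}$, and $\widehat P=P_b$. These choices give the prescribed $\mathcal B,\mathcal C,\mathcal D$. Since $P_b-P_0$ and $Z_S$ have disjoint supports, $\mathbf e=b+\alpha$ with probability $\delta$, and $\mathbf e=b$ otherwise. ∎

#### B.1.3 Convex Families

*Proof of Theorem 2.* For part 1, let $P_1,\dots,P_n$ be an $\alpha/8$-net of the closure of $\mathcal T$, and put $A_{ij}=\{p_i>p_j\}$. By convexity, the barycenter lies in this closure. Approximating both it and $Q^t$ by net points gives

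$$\mathrm{d_{TV}}(Q^t,\overline{\mathcal Q^T})\le\max_{i,j}\big|(Q^t-\overline{\mathcal Q^T})(A_{ij})\big|+\alpha/2 .$$

Chebyshev's inequality, a union bound and (2) give $K=4n^2/\alpha^2$.

For part 2, take $\mathcal Q^S=\mathcal Q^T$ and let $\widehat P$ be the barycenter. Choose an infinite $\epsilon$-separated sequence $(Q_i)$ in $\mathcal T$. Rosenthal's theorem states that a bounded sequence in a Banach space has a subsequence that is either equivalent to the unit basis of $\ell^1$ or weakly Cauchy. Pass to such a subsequence in $L^1$.

In the first case, $\|\sum z_iq_i\|_1\ge c\sum|z_i|$ for some $c>0$. Let $W$ be the random probability vector on $[r+1]$ constructed above, with $b=0$, $\alpha=1/2$ and $\delta=1$. The task $\sum_iW_iQ_i$ lies in $\mathcal T$ and is always at distance at least $c/2$ from its barycenter. Its variability is at most $1/(4r)$, by Lemma 2 applied to the functions $i\mapsto Q_i(A)$. Let $r\to\infty$.

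In the second case, take densities with respect to $\mu=\sum_i2^{-i}Q_i$. The sequence converges weakly, since $L^1$ is weakly sequentially complete. It is therefore uniformly integrable, by the Dunford–Pettis theorem. Given $\rho>0$, choose $M$ such that $f_i=\min\{q_i,M\}$ satisfies $\|q_i-f_i\|_1\le\rho$ for all $i$.

A subsequence of $(f_i)$ converges weakly in $L^2(\mu)$ to some $f$ with $0\le f\le M$. For any $n\ge2$, we can therefore select $n$ indices for which the pairwise inner products of the $f_i-f$ are at most $1/n$ in absolute value. Their Gram matrix has norm at most $M^2+1$, so

$$\sum_i\Big(\int_A(f_i-f)\,d\mu\Big)^2\le M^2+1\quad\text{for every }A.$$

The uniform distribution on the selected tasks thus has $\sqrt{\mathcal V}\le\rho+\sqrt{(M^2+1)/n}$, which can be made arbitrarily small. At most one of these tasks is at distance less than $\epsilon/2$ from the barycenter. ∎

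#### B.1.4 Arbitrary Families

*Proof of Lemma 1.* Fix a maximizer $\xi(Q,Q')$ in Definition 3 for each ordered pair of tasks. Put

$$Z=q-q',\qquad \zeta_i=\xi_i(Q,Q')+\xi_i(Q',Q),\qquad H=\sum_i\zeta_ig_i .$$

Then $H\le|Z|$. Moreover, whenever $\zeta_i>0$, the function $Z$ has a single sign almost everywhere on $\{g_i>0\}$.

Let $a_i=\mathbb E\zeta_i$, and discard the indices with $a_i=0$. Put $h=\mathbb EH=\sum_i a_ig_i$. Define $w_i=\sqrt{a_ig_i/h}$ on $\{h>0\}$, and $w_i=0$ elsewhere. The function $w$ is deterministic and $|w|\le1$. The sign property gives

$$\sum_i\sqrt{\frac{\zeta_i}{a_i}}\,\Big|\int Zw_i\,d\lambda\Big|=\int_{h>0}|Z|\sum_i\sqrt{\frac{\zeta_ig_i}{h}}\,d\lambda\ \ge\ \int_{h>0}\frac{H^{3/2}}{h^{1/2}}\,d\lambda .$$

By Jensen's inequality, the expectation of the right side is at least $\int h\,d\lambda=2\,\mathbb E\,\mathrm d_G(Q,Q')$. By Cauchy–Schwarz, independence of $Q$ and $Q'$, and Lemma 2, the expectation of the left side is at most

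$$\sqrt N\,\Big(\mathbb E\Big|\int Zw\,d\lambda\Big|^2\Big)^{1/2}\le\sqrt{4\pi N\,\mathcal V[\mathcal R]}.\qquad∎$$

*Proof of Theorem 3.* We may assume that $\gamma<1$ and $N=N_{\mathcal T}(\alpha/2)<\infty$. Let $\mathcal Q_0$ be $\mathcal Q^T$ conditioned on $\mathcal T$. Its barycenter is within $\gamma$ of $\overline{\mathcal Q^T}$. By (2), the probability in question is at most $\gamma+\delta$, where

$$\delta=\mathcal Q^T(E),\qquad E=\{Q\in\mathcal T:\mathrm{d_{TV}}(Q,\overline{\mathcal Q_0})\ge\alpha\}.$$

Suppose $\delta>0$. Let $\mathcal Q_1$ be $\mathcal Q^T$ conditioned on $E$, and put $\mathcal R=(\mathcal Q_0+\mathcal Q_1)/2$. As measures, $\mathcal R\le\mathcal Q^T/\delta$, so $\mathcal V[\mathcal R]\le\mathcal V/\delta$.

By convexity of TV distance, independent draws from $\mathcal Q_1$ and $\mathcal Q_0$ have expected distance at least $\alpha$. Also, $\mathcal Q_0$ is not a point mass. Hence $\operatorname{disp}(\mathcal R)>\alpha/2$.

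For any $\rho>0$, separability lets us round $Q\sim\mathcal R$ to a finite subset of $\mathcal T$ with mean squared TV error at most $\rho^2$. Rounding lowers the dispersion by at most $2\rho$ and raises the square root of the variability by at most $\rho$. For small $\rho$, Definition 4 and Lemma 1 give

$$\alpha/4\le\sqrt{\pi N}\,\big(\sqrt{\mathcal V/\delta}+\rho\big).$$

Letting $\rho\to0$ yields $\delta\le16\pi N\mathcal V/\alpha^2$. ∎

### B.2 Special Cases

For Theorem 4, we first resolve differences of convex bodies into cells. We then represent tasks as convex bodies and turn the cells into a dictionary. In B.2.1 and B.2.2, $n=d+1$, $|E|$ is the volume of a set $E$, and $\mathbb B(z,R)$ is an open ball. Positive constants $c,C$ may change from line to line.

#### B.2.1 Resolving Convex Bodies

A *cell family* is a finite collection of disjoint bounded Borel sets. A set $K$ *splits* a cell if the cell meets both $K$ and its complement. Given a cell family and a reference set $K_0$, the *unresolved set* $U(K)$ consists of the cells split by $K$, together with the points of $K\triangle K_0$ that lie in no cell.

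Let $I=[-1,1)^d$. For a cube $J$, let $3J$ be the concentric closed cube with three times the side. Write $E_u=\{(y,\tau)\in I\times\mathbb R:\tau>u(y)\}$.

**Lemma 3.** *Given $M,\eta>0$, $\epsilon\in(0,1]$, and a convex 1-Lipschitz $u_0:\mathbb R^d\to\mathbb R$, there is a family of at most $C_{d,M,\eta}\,\epsilon^{-d/2}$ cells in $I\times\mathbb R$ with the following property. Relative to the reference set $E_{u_0}$, every convex $u:\mathbb R^d\to\mathbb R$ with $|u-u_0|\le M$ on $I$ satisfies*

$$|U(E_u)|\le\eta\int_{3I}|u-u_0|+\epsilon .$$

*Proof.* Constants here depend only on $d$ and $M$. For a half-open dyadic subcube $J$ of $I$, set

$$\omega(J)=\min_{a\text{ affine}}\ \sup_{3J}|u_0-a| .$$

*Step 1: average flatness.* We claim that

$$\sum_{J\text{ of side }s}\omega(J)|J|\le Cs^2. \tag{3}$$

Take $y\in J$ and a supporting affine function $a$ of $u_0$ at $y$. The function $u_0-a$ is convex and nonnegative. Its value at $x\in3J$ is at most its average over $x+[-s,s]^d$, a subset of $y+[-3s,3s]^d$. For $v$ uniform on $[-3s,3s]^d$, it follows that

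$$\omega(J)\le3^d\,\mathbb E_v[u_0(y+v)-u_0(y)].$$

Integrating over $y\in I$ bounds the left side of (3) by $3^d\,\mathbb E_v[F(v)-F(0)]$, where $F(v)=\int_{I+v}u_0$. The gradient $\nabla F(v)=\int_{I+v}\nabla u_0$ is $C$-Lipschitz because $|\nabla u_0|\le1$. Since $\mathbb Ev=0$, (3) follows.

*Step 2: the cells.* Fix an integer $m\ge8$ and a power of two $\ell\le1$. Use the volume-preserving coordinate $z=\tau-u_0(y)$, and put $w=u-u_0$. The two epigraphs become $\{z>w(y)\}$ and $\{z>0\}$.

The *levels* are the numbers $t=2^jm\ell^2\le M$ with $j\ge0$. Call $J$ *$t$-flat* if $\omega(J)\le t/m$. Let $\mathcal J_t$ consist of the maximal $t$-flat dyadic cubes of side at least $\ell$. For each $J\in\mathcal J_t$, cut each of $J\times[t,2t)$ and $J\times(-2t,-t]$ into $m$ equal parts along every axis. The resulting boxes are the cells.

*Step 3: counting.* A cube in $\mathcal J_t$ is either $I$ or a child of a cube that is not $t$-flat. A cube $J$ fails to be flat at no more than $\log_2(1+2\omega(J)/\ell^2)$ levels. Apply Jensen's inequality and (3) at each side length $2^i\ell$. The number of non-flat pairs $(J,t)$ is then at most

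$$\sum_{i\ge0}C(2^i\ell)^{-d}\log_2(1+C4^i)\le C\ell^{-d}.$$

The number of levels is also at most $C\ell^{-d}$. Hence there are at most $Cm^{d+1}\ell^{-d}$ cells.

*Step 4: uncovered points.* Points of $E_u\triangle E_{u_0}$ have $|z|\le M$. Those with $|z|<m\ell^2$ occupy volume at most $Cm\ell^2$. Any other such point satisfies $t\le|z|<2t$ for some level $t$. If it is uncovered, the cube $J$ of side $\ell$ containing $y$ is not $t$-flat, so $|z|<2m\,\omega(J)$. By (3), these points also occupy volume at most $Cm\ell^2$.

*Step 5: split cells over one cube.* Call $J\in\mathcal J_t$ *active* if $|w(x)|\ge t$ for some $x\in J$. Only active cubes carry split cells at level $t$. For such a cube, let $a$ attain $\omega(J)$. Then $f=u-a$ is convex and $|f-w|\le t/m$ on $3J$. Cells have height $t/m$, so the graph of $f$ meets each split cell or one of its two vertical neighbors.

This graph meets at most $Cm^d$ boxes of the grid extended by one layer above and below. To see this, label each box it meets by the sign pattern $\sigma\in\{\pm1\}^{d+1}$ of an outer normal to the epigraph at a graph point in the box. A box two or more diagonal steps further in direction $\sigma$ lies strictly beyond the supporting hyperplane. So each of the at most $Cm^d$ diagonals in direction $\sigma$ contains at most two boxes labeled $\sigma$.

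The split cells over $J$ at level $t$ therefore have volume at most $Ct|J|/m$.

*Step 6: summing over cubes.* Put $W_t=\{y\in3I:|w(y)|\ge t/6\}$. We claim that every active $J$ satisfies

$$|3J\cap W_t|\ge|J|/2. \tag{4}$$

Let $s$ be the side of $J$, put $\theta=7t/8$, and choose $x\in J$ with $|f(x)|\ge\theta$. The set $A=\{y\in3J:|f(y)|\ge\theta/3\}$ lies in $W_t$. Consider any $v\in[-s,s]^d$.

- If $f(x)\ge\theta$, convexity puts $x+v$ or $x-v$ in $A$.
- If $f(x)\le-\theta$, then either $f(x+v)\ge\theta/3$ or $f(x+v/2)\le-\theta/3$.

In both cases $(2s)^d\le(1+2^d)|A|$, which proves (4).

The active cubes at level $t$ are disjoint. The Vitali covering lemma for the cubes $3J$, together with (4), gives $\sum_{J\text{ active}}|J|\le C|W_t|$. Since the levels are dyadic, the total volume of split cells is at most

$$\frac Cm\sum_t t\,|W_t|\le\frac{C}{m}\int_{3I}|w| .$$

Altogether, $|U(E_u)|\le(C/m)\int_{3I}|w|+Cm\ell^2$. Choose $m\ge C/\eta$, and then choose the largest $\ell$ with $Cm\ell^2\le\epsilon$. ∎

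**Lemma 4.** *Given $R\ge1$, $\eta>0$, $\epsilon\in(0,1]$, and an open convex $K_0\subset\mathbb R^{n}$ with $\mathbb B(0,1)\subset K_0\subset\mathbb B(0,R)$, there is a family of at most $C_{d,R,\eta}\,\epsilon^{-d/2}$ cells such that*

$$|U(K)|\le\eta\,|K\triangle K_0|+\epsilon$$

*for every open convex $K$ between the same two balls.*

*Proof.* Up to a null set, $\mathbb R^n$ is the disjoint union of the $2n$ open cones over the facets of $[-1,1]^n$. We treat each cone separately. After an orthogonal change of coordinates, it is the image of $(-1,1)^d\times(0,\infty)$ under $\Psi(y,\tau)=(y,1)/\tau$. This map is injective on $\mathbb R^d\times(0,\infty)$, with absolute Jacobian $\tau^{-d-2}$.

Let $u(y)$ and $u_0(y)$ be the Minkowski functionals of $K$ and $K_0$ at $(y,1)$. Both are convex and 1-Lipschitz, with values in $[1/R,3\sqrt n]$ on $3I$. Also, $\Psi(y,\tau)\in K$ exactly when $\tau>u(y)$. Consequently,

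$$\int_{3I}|u-u_0|\le(3\sqrt n)^{d+2}\,|K\triangle K_0| .$$

Apply Lemma 3 with parameters $\eta',\epsilon'$. Intersect its cells with $(-1,1)^d\times(1/R,\infty)$ and map them by $\Psi$. This restriction creates no new split cells and uncovers no point of $K\triangle K_0$ in the cone. The unresolved volume in the cone is thus at most $R^{d+2}\big(\eta'\int_{3I}|u-u_0|+\epsilon'\big)$. Take $\eta'=c\eta$ and $\epsilon'=c\epsilon$ with $c=c(d,R)$ small, and sum over the cones. ∎

#### B.2.2 Shape-Constrained Tasks

Constants in this subsection depend only on $d$. For $q\in\mathcal F_d$, let $K_q\subset\mathbb R^n$ be the interior of

$$\{t(x,1):t>0,\ t^n<nq(x)\}=\{(y,t):t>0,\ t\,\psi(y/t)<1\},\qquad\psi=(nq)^{-1/n}.$$

The perspective $t\psi(y/t)$ of a convex function is convex, so $K_q$ is convex. It is also closed under multiplication by scalars in $(0,1]$.

Define the *shadow* of a Borel set $E\subset\mathbb R^d\times(0,\infty)$ by

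$$g_E(x)=\int_0^\infty\mathbf 1_E\big(t(x,1)\big)\,t^d\,dt .$$

A change of variables gives $\int g_E=|E|$. Almost everywhere, $g_{K_q}=q$ and $g_{K_q\setminus K_{q'}}=(q-q')_+$. In particular,

$$|K_q|=1,\qquad|K_q\setminus K_{q'}|=\mathrm{d_{TV}}(Q,Q'). \tag{5}$$

The next lemma removes the need for assumptions on location and scale.

**Lemma 5.** *There are $\rho,R,C>0$ with the following property. Given any task distribution $\mathcal Q$ on $\mathcal F_d$, there are a point $z_0$ and a linear map $T$ of determinant one such that*

$$\Pr_{Q\sim\mathcal Q}\big(\mathbb B(z_0,\rho)\subset TK_q\subset\mathbb B(0,R)\big)\ge1-C\,\mathcal V[\mathcal Q].$$

*Proof.* Write $V=\mathcal V[\mathcal Q]$. We may assume $8\pi n^2V\le1/2$, since the claim is otherwise trivial for large $C$.

*Step 1: choosing $T$.* Put $u(x)=(x,1)/|(x,1)|$, and consider $F(T)=\int\log|Tu|\,d\overline{\mathcal Q}$ on matrices of determinant one. The barycenter gives no mass to hyperplanes. By compactness, there is a $\kappa\in(0,1)$ with $\overline{\mathcal Q}(|\langle u,v\rangle|<\kappa)\le1/(2n)$ for all unit vectors $v$.

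For a top right singular vector $v$ of $T$, we have $|Tu|\ge\|T\|\,|\langle u,v\rangle|$. We also always have $|Tu|\ge\|T\|^{-d}$. Hence $F(T)\ge\log\kappa+\frac12\log\|T\|$, so $F$ has a minimizer $T$. Differentiating along $e^{\theta S}T$, for symmetric traceless $S$, gives

$$\int u_Tu_T^\top\,d\overline{\mathcal Q}=\mathrm{Id}/n,\qquad u_T=Tu/|Tu| .$$

The matrix $u_Tu_T^\top$ has Frobenius norm one. By Lemma 2 and Markov's inequality, with probability at least $1-8\pi n^2V$,

$$\int u_Tu_T^\top\,dQ\succeq\mathrm{Id}/(2n). \tag{6}$$

*Step 2: the outer ball.* Fix $Q$ satisfying (6), and let $Y$ be uniform on $K=TK_q$. Then $Y/|Y|$ has the law of $u_T$ under $Q$. The set $K$ is bounded, being open and convex with volume one. By John's theorem, there are a centered ellipsoid $\mathcal E$ and a point $y_0$ with $y_0+\mathcal E\subset\overline K\subset y_0+n\mathcal E$. Thus $n^{-n}\le|\mathcal E|\le1$, and $K\subset2n\mathcal E$ because $0\in\overline K$.

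Use coordinates along the semi-axes $a_1\ge\dots\ge a_n$ of $\mathcal E$. For $\theta>0$, a volume bound gives $\Pr(|Y_1|\le\theta a_1)\le C\theta$. By (6),

$$\frac1{2n}\le\mathbb E\frac{Y_n^2}{|Y|^2}\le C\theta+\Big(\frac{2na_n}{\theta a_1}\Big)^2 .$$

Taking $C\theta=1/(4n)$ shows that $a_1\le Ca_n$. So all semi-axes lie in $[c,C]$. Therefore $K\subset\mathbb B(0,R)$, and $K$ contains some ball of radius $c$.

*Step 3: a common inner ball.* Fix $h>0$ such that every ball of this radius contains a cube $z+[-3h,3h]^n$ with $z\in h\mathbb Z^n$. At most $C$ such cubes lie in $\mathbb B(0,R)$. Hence one of them is contained in $TK_q$ with probability at least $c$. Fix its center $z$.

For $\sigma\in\{\pm1\}^n$, let $J_\sigma=z+2h\sigma+[-h,h]^n$ and $\Gamma_\sigma=\{ty:t>0,\ y\in J_\sigma\}$. The quantity

$$|TK_q\cap\Gamma_\sigma|=Q(u_T\in\Gamma_\sigma)$$

is the probability of a fixed event, and its mean is at least $c$. By Chebyshev's inequality, all $2^n$ of these quantities exceed $c/2$, except with probability $CV$.

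When they do, $TK_q$ contains a point of each $\Gamma_\sigma$ with norm at least a constant $c'>0$. Put $\beta=c'/R$. Shrinking these points shows that $\beta y_\sigma\in TK_q$ for some $y_\sigma\in J_\sigma$.

For any $y\in z+[-h,h]^n$, the vector $y_\sigma-y$ lies in the closed orthant with signs $\sigma$. No hyperplane can therefore strictly separate $y$ from all the $y_\sigma$. By convexity, $TK_q\supset\beta(z+[-h,h]^n)$. Take $z_0=\beta z$ and $\rho=\beta h$. ∎

*Proof of Theorem 4.* Apply Lemma 5 to $\mathcal Q^T$. Let $\mathcal T$ be the closed subfamily of $\mathcal F_d$ on which its two inclusions hold. Then $\gamma=\Pr(Q^t\notin\mathcal T)\le C_1\mathcal V$. We first show that

$$N_{\mathcal T}(\epsilon)\le C\epsilon^{-d/2}\qquad(0<\epsilon\le1). \tag{7}$$

Let $\mathcal R$ be finitely supported on $\mathcal T$, with dispersion $\Delta\ge\epsilon$. Choose $P$ in its support with $\mathbb E\,\mathrm{d_{TV}}(Q,P)\le\Delta$. After translation by $-z_0$ and scaling by $1/\rho$, Lemma 4 applies to the bodies $TK_q$, with reference body $TK_p$. Mapping its cells back gives at most $C\epsilon^{-d/2}$ cells such that

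$$|U(K_q)|\le\tfrac1{16}|K_q\triangle K_p|+\tfrac\epsilon8\qquad(Q\in\mathcal T).$$

By (5), $\mathbb E|U(K_q)|\le\Delta/4$.

Let $G$ consist of the normalized shadows of those cells that have positive volume and lie in the upper half-space. A point of $K_q\setminus K_{q'}$ belongs to $K_q\triangle K_p$ or to $K_{q'}\triangle K_p$. Unless it lies in $U(K_q)\cup U(K_{q'})$, it therefore belongs to a cell split by neither body. That cell is contained in $K_q\setminus K_{q'}$.

The shadows of the cells contained in $K_q\setminus K_{q'}$ sum to at most $(q-q')_+$. Hence

$$\mathrm d_G(Q,Q')\ge\mathrm{d_{TV}}(Q,Q')-|U(K_q)|-|U(K_{q'})| .$$

Taking expectations gives $\mathbb E\,\mathrm d_G\ge\Delta/2\ge\epsilon/2$, which proves (7).

Since $\mathbf e\le1$, we may assume $\alpha\le1$. If $\gamma>\alpha/2$, then $2C_1\mathcal V/\alpha>1$ and the theorem is trivial for $C_d\ge2C_1$. Otherwise, Theorem 3 at $\alpha/2$ and (7) give

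$$\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le C_1\mathcal V+64\pi N_{\mathcal T}(\alpha/4)\frac{\mathcal V}{\alpha^2}\le C_d\frac{\mathcal V}{\alpha^{2+d/2}}.\qquad∎$$

#### B.2.3 Smooth Tasks

From here on, constants depend only on $d,s,L$.

*Proof of Corollary 1.* Cut $[0,1]^d$ into cubes $J$ of side $1/k$, and cut each of these into $m^d$ equal subcubes. Let $G$ consist of the uniform densities on the subcubes.

On each $J$, the difference $Z=q-q'$ is uniformly within $Ck^{-s}$ of a Taylor polynomial $f_J$ of degree at most $s$. By equivalence of norms on polynomials, the oscillation of $f_J$ on a subcube is at most $C/m$ times the average of $|f_J|$ over $J$. Give each subcube $J'$ the coefficient $|J'|(\inf_{J'}Z)_+$. Then

$$\mathrm{d_{TV}}(Q,Q')-\mathrm d_G(Q,Q')\le\sum_{J'}|J'|\operatorname{osc}_{J'}Z\le\frac Cm\,\mathrm{d_{TV}}(Q,Q')+Ck^{-s}.$$

Choose $m$ with $C/m\le1/4$, and the least $k$ with $Ck^{-s}\le\epsilon/4$. This shows that $N_{\mathcal H_{d,s,L}}(\epsilon)\le C\epsilon^{-d/s}$ for $\epsilon\le1$. Apply Theorem 3 with $\gamma=0$. ∎

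#### B.2.4 Lower Bounds

*Proof of Proposition 2.* Let $p$ be the uniform density in the Hölder case and the standard Gaussian density in the log-concave case. Fix a smooth $\phi$, compactly supported in $(0,1)^d$, with $\int\phi=0$ and $\int|\phi|=2$. Put $k=\lfloor(\alpha_0/\alpha)^{1/s}\rfloor$. For independent uniform signs $\sigma_i$, define

$$q_\sigma(x)=p(x)+\alpha\sum_{i\in\{0,\dots,k-1\}^d}\sigma_i\,\phi(kx-i).$$

The perturbation is supported in $[0,1]^d$ and has $C^s$ norm at most $C\alpha k^s\le C\alpha_0$. For small $\alpha_0$, the function $q_\sigma$ is therefore a density in $\mathcal T$. In the Gaussian case, this holds because $p$ is bounded below on the cube, so that $\nabla^2\log q_\sigma\preceq-\mathrm{Id}/2$. Also, $\mathrm{d_{TV}}(Q_\sigma,P)=\alpha$.

Let $Q^t=Q_\sigma$ with probability $\delta=\min\{1,k^dv/\alpha^2\}$, and $Q^t=P$ otherwise. The barycenter is $P$. Every event $A$ satisfies

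$$\operatorname{Var}Q^t(A)=\delta\alpha^2\sum_i\Big(\int_A\phi(kx-i)\,dx\Big)^2\le\delta\alpha^2k^{-d}\le v .$$

Take $\mathcal Q^S=\mathcal Q^T$ and $\widehat P=P$. Then $\mathcal B=\mathcal C=\mathcal D=0$ and $\Pr(\mathbf e\ge\alpha)=\delta$. The claim follows from $k\ge\frac12(\alpha_0/\alpha)^{1/s}$. ∎
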